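# The Cost of Hard Selection in Causal Discovery: An Exact Exponential Rate from the Noise Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncation (hard selection) leaves the score $\nabla\log p$ unchanged on the observed region, so the causal asymmetry of an additive noise model (ANM) survives it. We ask how many truncated samples are needed to see this asymmetry. For two competing models followed by $T$ further observed variables, we find a sharp threshold in the retained fraction. Above it, the cost is bounded in $T$. Below it, the worst-case cost is $\exp((2\mathcal C+o(1))T)$, where $\mathcal C=\max_\theta\mathbb E[-\log|1-\theta s(N)|]$ is the control capacity of the noise score $s$. For Gaussian noise this is about $1.63^T$. The rate is attained by identifiable models and a known threshold on one variable that keeps 99% of the population. For Gaussian noise, the same constant governs the cost of excluding any wrong causal order, given a margin in the sink criterion. A lower bound $\exp(cd/\log d)$ persists for $d$ variables with two parents per node and uniformly bounded derivatives.

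## 1 Introduction

Many datasets record a unit only when its measurements fall in some region. Such selection creates dependences that mislead most causal discovery methods. Qiu et al. [1] observed that it does not change the score of the data or the Jacobian of the score. In particular, the sink criterion of SCORE [2] remains valid after truncation. Their guarantees concern the exact selected distribution and do not give a sample size.

Truncated statistics suggests that the extra cost should be mild. A Gaussian truncated to a known set of constant mass can be learned from polynomially many samples [3]. For polynomial log-densities of fixed degree on a cube, such truncation distorts total variation by a factor polynomial in the dimension [4]. To our knowledge, the corresponding question for nonlinear ANMs has not been studied.

We show that *the cost can be exponential in the number of variables, and the noise score determines the exponent*. The cause lies in the variables that come after the edge in question. Without selection they can be ignored. Under selection they must be accounted for, and each can remove a constant fraction of the remaining evidence.

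**Contribution.** We locate the retained fraction at which hard selection becomes expensive and compute the exact rate below it (Proposition 1, Table 1). For Gaussian ANMs we show that this rate is the worst possible against rivals with arbitrary graphs, mechanisms and variances (Proposition 2), which gives a sample bound for order recovery (Section 5). We then exhibit a sparse, smooth hard instance with a convex selection region (Section 6).

| Noise | Law of $s(N)$ | $\mathcal C$ | Sample factor per variable, $e^{2\mathcal C}$ |
|---|---|---|---|
| Gaussian | $\mathcal N(0,1)$ | 0.245 | 1.63 |
| Logistic | $\mathrm{Unif}(-1,1)$ | 0.411 | 2.28 |
| Gumbel | $\mathrm{Exp}(1)-1$ | 0.734 | 4.34 |

*Table 1: Worst-case cost of hard selection. The entries are numerical evaluations of (3) and do not depend on the noise scale.*

## 2 Preliminaries and Problem Setup

An ANM is a system $X_i=f_i(X_{\mathrm{PA}_i})+N_i$ on a DAG, with independent noises that have positive densities. Mechanisms are measurable unless more is stated. A *causal order* lists parents before children. A set of nodes is *ancestral* if it contains the parents of its members.

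**Hard Selection.** We observe samples from $P_B=P(\cdot\mid B)$ for a measurable region $B$. The *retained fraction* is $P(B)$.

**Sample Complexity.** Let $n(\mu,\mu')$ be the least number of samples with which a test separates $\mu$ from $\mu'$ with both error probabilities at most $1/3$. Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Then
$$\frac1{9H^2(\mu,\mu')}\le n(\mu,\mu')\le\frac4{\mathrm{TV}^2(\mu,\mu')}.\tag{1}$$
The left side follows from $\mathrm{TV}\le H$ and the subadditivity of $H^2$ over products. The right side follows from Hoeffding's inequality.

Fix a *core* pair of models $P_0,Q_0$ for $X\in\mathbb R^k$, with positive densities. We assume that $W_0=\log(q_0/p_0)(X)$ has no atoms under $P_0$, and we set $\rho_*=1-\mathrm{TV}(P_0,Q_0)$.

**Example 1 (Opposite arrows).** With standard Gaussian noises and $\eta>0$, let
$$P_0:\ X_1=N_1,\ X_2=\eta\sin X_1+N_2,\qquad Q_0:\ X_2=N_2,\ X_1=\eta\sin X_2+N_1.$$
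Then $W_0=\eta w(X)$, where
$$w(x)=x_1\sin x_2-x_2\sin x_1+\tfrac\eta2(\sin^2x_1-\sin^2x_2).$$
This function is analytic and nonconstant, so $W_0$ has no atoms. Also $\rho_*\to1$ as $\eta\to0$.

**Definition 1 (Cost of selection).** Fix a noise density $\varphi$. A *$T$-extension* $(P,Q)$ of the core adds observed variables
$$Y_t=f_t(X,Y_{<t})+N_t\ \text{ under }P,\qquad Y_t=g_t(X,Y_{<t})+N_t\ \text{ under }Q,$$
for $t=1,\dots,T$, with fresh independent noises of density $\varphi$. Let $n_T(\rho)$ be the supremum of $n(P_B,Q_{B'})$ over all $T$-extensions and all regions with $P(B),Q(B')\ge\rho$.

The test knows both models and both regions, so a lower bound on $n_T$ applies to every discovery algorithm. Related work is discussed in Appendix C. Our question is the following.

> *Hard selection preserves the score. How much of the statistical evidence for a causal direction does it preserve?*

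## 3 The Other Side of Score Preservation

### 3.1 What a Selected Sample Measures

Two models have the same score on a connected open region exactly when $W=\log(q/p)$ is constant there. The selected laws are close when $W$ is nearly constant there (Lemma 1 in Appendix B). We therefore need to know how tightly $W$ can concentrate on an event of probability $\rho$.

Put $\nu=\log\varphi$, $s=\nu'$ and $\ell_\delta(n)=\nu(n-\delta)-\nu(n)$. Let $W_t$ be the log-likelihood ratio of $(X,Y_{\le t})$. Under $P$,
$$W_t=W_{t-1}+\ell_{\delta_t}(N_t),\qquad\delta_t=g_t-f_t.\tag{2}$$
Whatever the $f_t$ are, $\delta_t$ can be any function of $(X,N_{<t})$.

**Assumption 1 (Regular noise).** The function $\nu$ is $C^1$ on $\mathbb R$, and $\bar s(n)=\sup_{|\delta|\le1}|s(n-\delta)|$ satisfies $\mathbb E\,\bar s(N)^2<\infty$. There are $b\in(0,1]$ and $K_0$ such that
$$\Pr\big(|u+\ell_\delta(N)|\le r\min(|\delta|,1)\big)\le K_0r^b\qquad(u\in\mathbb R,\ \delta\ne0,\ r>0).$$

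Appendix A checks this for the noises in Table 1.

### 3.2 When Hard Selection Is Cheap

If $P(B),Q(B')\ge\rho$, then $P\ge\rho P_B$ and $Q\ge\rho Q_{B'}$. Hence
$$\rho_*\ge1-\mathrm{TV}(P,Q)\ge\rho\,\big(1-\mathrm{TV}(P_B,Q_{B'})\big).$$
For $\rho>\rho_*$ the selected laws thus stay at distance at least $1-\rho_*/\rho$.

For $\rho\le\rho_*$, *randomized* selection could reduce both cores to their common part $\min(p_0,q_0)$, as in a maximal coupling. Hard selection on the core cannot do this, because $W_0$ has no atoms. Later variables supply randomness with which it can be imitated.

## 4 The Exact Cost of Hard Selection

### 4.1 Intuition and Definitions

**Intuition: Steering the Likelihood Ratio.** For small shifts, $\ell_\delta(N)\approx-\delta s(N)$. The choice $\delta_t=\theta W_{t-1}$ turns (2) into $W_t\approx W_{t-1}(1-\theta s(N_t))$. The factors have mean one, but their logarithms can have negative mean. Then $W_T$ is exponentially small on most of the population, and the evidence moves to a minority that selection can discard.

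**Definition 2 (Capacity of the noise score).**
$$\mathcal C=\sup_{\theta\in\mathbb R}\ \mathbb E\big[-\log|1-\theta s(N)|\big].\tag{3}$$

This is the Shannon control capacity of Ranade and Sahai [5], with the noise score as the random gain. Under Assumption 1 the supremum is attained and $0<\mathcal C<\infty$ (Lemma 2).

To treat whole causal orders we also need a quantitative sink criterion. In a Gaussian ANM, a sink $i$ has constant $\partial_i^2\log p$ [2]. The next definition asks that non-sinks violate this on every large set.

**Definition 3 (Margin).** A Gaussian ANM $P$ has *margin $\gamma\in(0,1]$ at level $\rho$* if
$$P\big(|\log p_A(X_A)-h(X_A)|\le\gamma\big)\le\rho/4$$
for every ancestral set $A$, every $i\in A$ with a child in $A$, and every $h=h_2x_i^2+h_1x_i+h_0$. Here $p_A$ is the unselected marginal density, $h_2$ is a constant, and $h_1,h_0$ are measurable functions of $x_{A\setminus\{i\}}$.

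### 4.2 Main Results: from One Edge to the Whole Order

**Proposition 1 (Threshold and exact rate).** *Let Assumption 1 hold.*

*(a) If $\rho>\rho_*$, then $n_T(\rho)\le4\rho^2/(\rho-\rho_*)^2$ for all $T$.*

*(b) If $0<\rho<\rho_*$, then*
$$\lim_{T\to\infty}\frac1T\log n_T(\rho)=2\mathcal C.$$

*(c) The limit in (b) is unchanged if we require $B=B'$ and impose either one of the following restrictions.*

- *(i) The mechanisms $f_t$ of $P$ are prescribed in advance.*
- *(ii) Both extensions are chains $X\to Y_1\to\dots\to Y_T$, their mechanisms are bounded, real-analytic and nonlinear in every parent, and $B=\{y_T>0\}$.*

*Proof sketch.* A small negative moment of $W_t-c$ grows at a rate governed by $\mathcal C$, whatever the shifts. For hardness, small constant shifts first bring $W_t$ near zero with probability almost $\rho_*$, and proportional shifts then contract it. The full proof is in Appendix B.2.

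In Example 1 with small fixed $\eta$, the direction of the edge can be read from a number of unselected samples that does not depend on $T$. After a known threshold on $Y_T$ removes 1% of the population, the same task can require $(1.63\ldots+o(1))^T$ samples.

**Proposition 2 (Arbitrary Gaussian rivals).** *Let $\mathcal C$ be the Gaussian capacity and let $P$ be a Gaussian ANM on $d$ variables.*

*(a) If the mechanisms are real-analytic and $\partial_i^2f_j\not\equiv0$ for each edge $i\to j$, then $P$ has a positive margin at every level.*

*(b) For each $\kappa>\mathcal C$ and $\rho\in(0,1]$ there is $c(\kappa,\rho)>0$ with the following property. Let $P$ have margin $\gamma$ at level $\rho$. Let $Q$ be any Gaussian ANM with a causal order that is not a causal order of $P$. If $P(B)\ge\rho$ and $Q(B')>0$, then*
$$\mathrm{TV}(P_B,Q_{B'})\ge c(\kappa,\rho)\,\gamma\,e^{-\kappa d}.$$

*(c) For every $\rho<1$, statement (b) fails for every $\kappa<\mathcal C$.*

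*Proof sketch.* Removing common sinks leaves a core on which the margin applies, and the removed nodes form an extension. Unequal variances add a quadratic term to (2). Its size is fixed in advance and cannot follow the random size of $W_t$, so it does not change the rate. The full proof is in Appendix B.3.

**Remark 1.** Parts (a) and (b) show that the causal order is identifiable from any region of positive probability, even one with empty interior. This covers the Gaussian chains of Proposition 1(c) built on Example 1.

## 5 Estimation

Let $\mathcal F$ be a finite family of pairs (Gaussian ANM, region) containing the true pair $(P,B)$. Suppose that $P(B)\ge\rho$ and that $P$ has margin $\gamma$ at level $\rho$. We use the minimum-distance rule of Yatracos [6]. For each two candidates, form the set where the first selected density exceeds the second. Choose the candidate whose probabilities on these sets are uniformly closest to the empirical frequencies, and return any causal order of its graph.

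**Corollary 1.** *For $\kappa>\mathcal C$, this rule returns a causal order of $P$ with probability at least $0.99$ from $O_{\kappa,\rho}\big(\gamma^{-2}e^{2\kappa d}\log(2|\mathcal F|)\big)$ samples.*

*Proof.* Let $\Delta$ be the lower bound in Proposition 2(b). By Hoeffding's inequality and a union bound, all frequencies are accurate to $\Delta/3$ with the stated probability. The chosen selected law is then within $2\Delta/3$ of $P_B$ in total variation. Proposition 2(b) excludes a wrong order. ∎

## 6 A Regular Hard Instance

The chains in Proposition 1(c) may have very steep mechanisms. Sparsity and uniform smoothness cost at most a logarithmic factor in the exponent.

**Proposition 3.** *For each $\varepsilon\in(0,1)$ there are constants $c>0$ and $L_1,L_2,\dots$ such that, for all large $d$, there are ANMs $P,Q$ on $d$ variables with the following properties.*

*(a) All noises are standard Gaussian and each node has at most two parents. The mechanisms are smooth and nonlinear in every parent, and their partial derivatives of order $j\ge1$ are bounded by $L_j$.*

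*(b) The graphs differ only in the direction of the edge between $X_1$ and $X_2$. The models can be told apart from $O(\log d)$ unselected samples of $(X_1,X_2)$.*

*(c) Some convex polyhedron $B$ with $O(d)$ facets has $P(B),Q(B)\ge1-\varepsilon$ and $n(P_B,Q_B)\ge\exp(cd/\log d)$.*

**Construction.** Put $T=d-2$, $M=16\sqrt{\log d}$ and $\lambda=\varepsilon/4$. Take the core of Example 1 with $\eta=\lambda/M$. Write $Y_0=0$, $V_t=Y_t-Y_{t-1}$ and $\psi(u)=(1+u)e^{-u}-1$. Define
$$Y_t=m_t\mp\tfrac12\delta_t+N_t,\qquad\delta_t=\eta e^{Y_{t-1}/M},\qquad m_t=\begin{cases}w(X),&t=1,\\Y_{t-1}+M\psi(V_{t-1}/M),&t\ge2,\end{cases}\tag{4}$$
with the minus sign under $P$ and the plus sign under $Q$. The likelihood ratio telescopes, as it does for a Doob transform:
$$W_t+\lambda=\delta_t(M+V_t).\tag{5}$$
Since $\psi\le0$, the process $Y_t$ drifts downward under $P$, and the right side becomes tiny. Appendix B.4 proves this and supplies the cutoffs needed for (a).

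## 7 Conclusion

Score preservation keeps the causal order identifiable under hard selection, but the evidence for it can decay geometrically with the number of later variables. The worst rate of decay is the control capacity of the noise score. For a given core, the decay becomes possible once the discarded fraction exceeds the total variation distance between the two models.

**Limitations and Future Work.** The results are worst-case and asymptotic, and they do not predict behavior on small random graphs. We do not treat the critical fraction $\rho=\rho_*$, or non-Gaussian rivals whose later variables have different noise laws. We do not know whether the factor $\log d$ in Proposition 3 is necessary. The estimator of Section 5 is not computationally efficient.

## Appendix A: Examples of Regular Noise

- **Gaussian.** Here $s(N)=-N$ and $\ell_\delta(N)=\delta N-\delta^2/2$.
- **Logistic.** With $U=e^N/(1+e^N)$ uniform on $(0,1)$, we have $s(N)=1-2U$ and $\ell_\delta(N)=-\delta-2\log(1-U+Ue^{-\delta})$. The latter is monotone in $U$, with slope at least $2(1-e^{-|\delta|})$ in absolute value.
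- **Gumbel.** With $E=e^{-N}$ standard exponential, we have $s(N)=E-1$ and $\ell_\delta(N)=\delta-(e^\delta-1)E$.

In each case $\bar s(N)$ is square integrable and $\ell_\delta(N)$ has a density bounded by $2/\min(|\delta|,1)$. So Assumption 1 holds with $b=1$.

## Appendix B: Proofs

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $z$ reaches $z'$ with probability at most $z/z'$.

### B.1 Two Lemmas

**Lemma 1 (Distance and concentration).** *Let $P,Q$ have positive densities, let $W=\log(q/p)$, and let $0<r\le1$.*

*(a) If $P(B)\ge\rho$, $Q(B')>0$ and $\sup_cP(|W-c|\le r)\le\rho/2$, then $\mathrm{TV}(P_B,Q_{B'})\ge r/8$.*

*(b) If $|W-c|\le r$ on $B$ for some constant $c$, then $H(P_B,Q_B)\le2r$.*

*Proof.* (a) Put $c=\log(Q(B')/P(B))$. The ratio of the selected densities is $e^{W-c}$ on $B\cap B'$ and $0$ on $B\setminus B'$. It differs from $1$ by at least $r/2$ wherever $|W-c|>r$. This event has $P_B$-probability at least $1/2$, so $2\,\mathrm{TV}\ge r/4$.

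(b) The ratio $Q(B)/P(B)$ lies in $[e^{c-r},e^{c+r}]$, so the ratio of the selected densities lies in $[e^{-2r},e^{2r}]$. Hence $H\le e^r-1\le2r$. ∎

**Lemma 2 (One step).** *Let Assumption 1 hold.*

*(a) The supremum in (3) is attained at some $\theta_*$, and $0<\mathcal C<\infty$.*

*(b) For $\kappa>\mathcal C$ there are $a,K>0$ such that $\mathbb E|u+\ell_\delta(N)|^{-a}\le e^{a\kappa}|u|^{-a}+K$ for all $u\ne0$ and all $\delta$.*

*(c) For $0<\kappa<\mathcal C$ there are $a>0$ and $r_0\in(0,1]$ such that $\mathbb E|u+\ell_{\theta_*u}(N)|^a\le e^{-a\kappa}|u|^a$ whenever $|u|\le r_0$.*

*Proof.* For $0<|\delta|\le1$ put $Z_\delta=\ell_\delta(N)/\delta$, and put $Z_0=-s(N)$. Then $Z_\delta$ is continuous in $\delta$ and $|Z_\delta|\le\bar s(N)$. Also $\Pr(|u+Z_\delta|\le r)\le K_0r^b$, where the case $\delta=0$ follows by taking limits.

Let $K_1=(1+K_0)^{2/b}$. Integrating the tail bound at $a=b/2$ and applying Jensen's inequality gives, for $0<a\le b/2$,
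$$\mathbb E|u+\ell_\delta(N)|^{-a}\le\Big(\frac{K_1}{\min(|\delta|,1)}\Big)^a,\qquad-\mathbb E\log|u+Z_0|\le\log K_1.\tag{6}$$

On the rectangle $|\theta|\le K_1$, $|\delta|\le1$, put $\Lambda=\log|1+\theta Z_\delta|$ and $\Gamma(\theta,\delta)=-\mathbb E\Lambda$. For $r\le1/2$ and $\theta\ne0$, the probability $\pi=\Pr(|1+\theta Z_\delta|\le r)$ satisfies
$$\pi\le K_0(r/|\theta|)^b,\qquad\pi\le\Pr(|\theta|\bar s\ge1/2)\le2|\theta|\,\mathbb E\bar s.$$
Hence $\pi^{1+b}\le K_0(2r\,\mathbb E\bar s)^b$. Together with $\Lambda\le\log(1+K_1\bar s)$, this bounds an exponential moment of $|\Lambda|$ uniformly on the rectangle. So $\Gamma$ is continuous, by uniform integrability. Moreover, as $a\to0$,
$$\mathbb Ee^{\pm a\Lambda}=1\mp a\Gamma(\theta,\delta)+O(a^2)\quad\text{uniformly on the rectangle.}\tag{7}$$

(a) We have $\log|1+x|\le x-x^2/3$ for $|x|\le1/2$, and $\log|1+x|\le x+4x^2$ otherwise. Since $\mathbb EZ_0=0$ and $0<\mathbb EZ_0^2<\infty$, this gives $\Gamma(\theta,0)>0$ for small $\theta\ne0$. By (6), the expectation in (3) is nonpositive for $|\theta|\ge K_1$. Continuity gives a maximizer with $|\theta_*|\le K_1$.

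(b) Choose $\delta_0\in(0,1]$ so that $\Gamma\le(\mathcal C+\kappa)/2$ when $|\delta|\le\delta_0$. If $|\delta|\ge\delta_0$, then (6) bounds the moment by $K=(K_1/\delta_0)^a$. If $K_1|u|\le|\delta|<\delta_0$, then (6) bounds it by $|u|^{-a}$. Otherwise take $\theta=\delta/u$. The moment equals $|u|^{-a}\mathbb Ee^{-a\Lambda}$, which is at most $e^{a\kappa}|u|^{-a}$ for small $a$, by (7).

(c) For small $|u|$ we have $\Gamma(\theta_*,\theta_*u)\ge(\mathcal C+\kappa)/2$. The moment equals $|u|^a\,\mathbb Ee^{a\Lambda}$, and (7) applies again. ∎

### B.2 Proof of Proposition 1

Part (a) follows from Section 3.2 and (1).

**Upper bound in (b).** Fix $\kappa>\mathcal C$. Since $W_0$ has no atoms, there is $\gamma>0$ with $P_0(|W_0-c|\le\gamma)\le\rho/4$ for all $c$. Iterating Lemma 2(b) along (2) gives
$$\mathbb E_P\big[|W_T-c|^{-a}\mid X\big]\le e^{a\kappa T}\big(|W_0-c|^{-a}+K'\big),\qquad K'=\frac K{e^{a\kappa}-1}.$$
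By Markov's inequality,
$$P(|W_T-c|\le r)\le\rho/4+r^ae^{a\kappa T}(\gamma^{-a}+K').$$
This is at most $\rho/2$ for $r=c_1e^{-\kappa T}$, where $c_1>0$ depends on neither $T$ nor the extension. Lemma 1(a) and (1) give $n_T(\rho)=O(e^{2\kappa T})$.

**Lower bound in (b), and (c)(i).** Fix $0<\kappa<\mathcal C$, and take $a,r_0$ from Lemma 2(c). Choose $r\in(0,r_0)$ and $\xi>0$ so small that
$$\rho':=\big(1-(r/r_0)^a\big)e^{-r}(\rho_*-2\xi)>\rho.$$
Let $\tau$ be the first $t\ge0$ with $|W_t|\le r$. Use a constant shift $\delta_t=\delta>0$ for $t\le\tau$, and $\delta_t=\theta_*W_{t-1}$ for $t>\tau$. The $f_t$ are arbitrary.

*Reaching zero.* To study $\tau$, consider the pair that uses the shift $\delta$ at every step. By Fatou's lemma, there is $c_2>0$ such that, for small $\delta$,
$$\int\sqrt{\varphi(n)\varphi(n-\delta)}\,dn=1-\frac12\int\big(\sqrt{\varphi(n-\delta)}-\sqrt{\varphi(n)}\big)^2dn\le1-c_2\delta^2.$$
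For $m=\lceil A/\delta^2\rceil$ we get $\mathbb E_Pe^{W_m/2}=\mathbb E_Qe^{-W_m/2}\le e^{-c_2A}$. Thus $P(W_m\ge0)$ and $Q(W_m\le0)$ are both at most $e^{-c_2A}$.

Under either model, each increment is bounded in absolute value by $\delta\bar s(N)$ with $N\sim\varphi$. The probability that one of the first $m$ increments exceeds $r$ in absolute value is therefore at most
$$m\Pr(\delta\bar s>r)\le(A+1)r^{-2}\,\mathbb E[\bar s^2;\ \bar s>r/\delta].$$
Take $A$ large and then $\delta$ small, so that this bound and $e^{-c_2A}$ sum to at most $\xi$. A walk that changes sign with steps of size at most $r$ visits $[-r,r]$. Hence
$$P(\tau\le m,W_0\ge0)\ge P_0(W_0\ge0)-\xi,\qquad Q(\tau\le m,W_0<0)\ge Q_0(W_0<0)-\xi.$$
Since $|W_\tau|\le r$, a change of measure at time $\tau$ gives
$$P(\tau\le m,W_0<0)\ge e^{-r}Q(\tau\le m,W_0<0).$$
Finally, $P_0(W_0\ge0)+Q_0(W_0<0)=\int\min(p_0,q_0)=\rho_*$. So $P(\tau\le m)\ge e^{-r}(\rho_*-2\xi)$, and $m$ does not depend on $T$.

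*Contracting.* By Lemma 2(c), the process $e^{a\kappa j}|W_{\tau+j}|^a$, stopped when it first exceeds $r_0^a$, is a $P$-supermartingale. It exceeds $r_0^a$ with conditional probability at most $(r/r_0)^a$. For $T\ge m$, the region
$$B=\{|W_T|\le e^{-\kappa(T-m)}\}$$
therefore has $P(B)\ge\rho'$. Also $Q(B)\ge\exp(-e^{-\kappa(T-m)})\rho'>\rho$ for large $T$. Lemma 1(b) gives $H(P_B,Q_B)\le2e^{-\kappa(T-m)}$. Apply (1) and let $\kappa\uparrow\mathcal C$.

**Proof of (c)(ii).** Fix a large $T$. We approximate the pair just constructed by a chain with $T+1$ added variables. The numbers $P(B)$, $Q(B)$ and $H(P_B,Q_B)$ are invariant under measurable changes of coordinates. They are continuous under total variation convergence of $P,Q$ and almost everywhere convergence of $\mathbf 1_B$. By Scheffé's lemma, almost everywhere convergence of the mechanisms implies total variation convergence.

*Step 1: finitely many cases.* In the coordinates $n_t=y_t-f_t$, the two densities are $p_0(x)\prod\varphi(n_t)$ and $q_0(x)\prod\varphi(n_t-\delta_t)$. Measurable functions are almost everywhere limits of step functions. Up to an arbitrarily small error, we may thus fix a finite partition of $\mathbb R$ into at least two intervals and assume that each $\delta_t$, and $\mathbf 1_B$, depends only on the intervals containing its arguments. Let $\sigma_t$ be the list of intervals containing the coordinates of $(x,n_{<t})$. Give the possible lists distinct positive integer codes.

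*Step 2: passing the list along a chain.* We are free to choose the $f_t$. For large $R$, set $f_t=R\cdot\mathrm{code}(\sigma_t)$ and $g_t=f_t+\delta_t$. Add a last variable with $f_{T+1}=g_{T+1}$, equal to $R$ on $B$ and $-R$ off $B$.

On $E_R=\{\max_{t\le T+1}|n_t|<R/2\}$, rounding $y_{t-1}/R$ recovers $\sigma_{t-1}$ and $n_{t-1}$, and hence $\sigma_t$. For $t\ge2$, redefine $f_t,g_t$ as step functions of $y_{t-1}$ alone by this decoding, with value $0$ when the rounded number is not a code. The densities are unchanged on $E_R$, and there $B$ coincides with $\{y_{T+1}>0\}$. Both probabilities of $E_R$ tend to $1$ as $R\to\infty$, so the error is again arbitrarily small.

*Step 3: smoothing.* Convolve each mechanism with a narrow Gaussian kernel. The results are bounded and real-analytic, and they converge almost everywhere as the width tends to zero. For large $R$ and small width they depend on every parent. Being bounded, they are nonlinear in every parent.

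With small enough errors, both retained fractions exceed $\rho$ and the Hellinger distance is at most $3e^{-\kappa(T-m)}$. The extra variable does not affect the limit. ∎

### B.3 Proof of Proposition 2

**Part (a).** Fix $A$ and $i$, and let $j$ be the last child of $i$ in $A$ in a causal order. Only the factor of $j$ in $p_A$ involves both $x_i$ and $x_j$. So $D=\partial_i^2\log p_A$ satisfies
$$\partial_jD=\partial_i^2f_j/\mathrm{Var}(N_j)\not\equiv0.$$
Thus $D$ is analytic and nonconstant, and its law has no atoms. Choose $\tau>0$ with $P(|D-z|\le2\tau)\le\rho/16$ for all $z$. Choose a compact cube containing $X_A$ with probability at least $1-\rho/16$.

Cut every segment of the cube parallel to axis $i$ into a fixed number of intervals on which $D$ varies by at most $\tau$. Along such an interval, $u=\log p_A-h$ has $u''=D-2h_2$. Either $|u''|\le2\tau$ throughout, or $|u''|\ge\tau$ throughout. Intervals of the first kind carry total probability at most $\rho/16$.

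On an interval of the second kind, $\{|u|\le\gamma\}$ has length at most $6\sqrt{\gamma/\tau}$. Indeed, $|u'|\le\sqrt{\gamma\tau}$ on a subinterval of length at most $2\sqrt{\gamma/\tau}$, and each of the two remaining pieces contributes at most the same length. Since $p_A$ is bounded,
$$P(|u|\le\gamma)\le\rho/8+O(\sqrt\gamma)$$
uniformly in $h$. There are finitely many pairs $(A,i)$, so a small $\gamma$ works for all of them.

**Part (b).**

*Reduction to an extension.* Let $v_1,\dots,v_d$ be the given order of $Q$. Let $j$ be the largest index such that $v_j$ has a $P$-child among $v_1,\dots,v_{j-1}$, and put $A=\{v_1,\dots,v_j\}$. By maximality, $A$ is ancestral for $P$, and each of the remaining $T=d-j$ nodes comes after its parents in both models.

Fix $c\in\mathbb R$. Let $U_t$ be the log-likelihood ratio of the first $j+t$ variables, minus $c$. Since $v_j$ is last in $A$ for $Q$, the function $\log q_A-c$ has the form of $h$ in Definition 3. So $P(|U_0|\le\gamma)\le\rho/4$.

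Let $N_t$ be the standardized $P$-noise of $v_{j+t}$. Under $Q$, its law given the past is $\mathcal N(\mu_t,\tau_t^2)$, where $\tau_t$ is *deterministic*. Thus $U_t=U_{t-1}+\ell$, where, dropping the index,
$$\ell=\alpha(N^2-1)+\beta N-D,\qquad\alpha=\frac{1-\tau^{-2}}2,\qquad\beta=\frac\mu{\tau^2},$$
$$D=-\alpha-\frac12\log(1-2\alpha)+\frac{\beta^2}{2(1-2\alpha)}.$$
All probabilities below are under $P$.

*One-step estimates.* For a nonzero polynomial $F$ of degree at most two, write $\|F\|^2=\mathbb EF(N)^2$. The Carbery–Wright inequality [7] states that $\Pr(|F(N)|\le r\|F\|)\le C\sqrt r$, with an absolute constant $C\ge1$. It follows that $\mathbb E|F(N)|^{-a}\le(K_1/\|F\|)^a$ for $0<a\le1/4$, with an absolute constant $K_1$.

Put $v^2=2\alpha^2+\beta^2$, so that $\|u+\ell\|^2=(u-D)^2+v^2$. If $v\le1/4$, then $0\le D\le v^2\le v$, and hence $|u|\le2\|u+\ell\|$. In all cases,
$$\|u+\ell\|\ge\max\big(|\alpha|,\ |\beta|,\ \tfrac14\min(|u|,1)\big).\tag{8}$$
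We need three facts, all uniform in $u,\alpha,\beta$.

1. $\Pr\big(|u+\ell|<\zeta\max(|\alpha|,\min(|u|,1))\big)\le2C\sqrt\zeta$ for all $\zeta>0$.
2. For each $R$ there is $p_R>0$ with $\Pr(|u+\ell|\ge R|\alpha|)\ge p_R$.
3. There are $a,K>0$ and $\varepsilon_0\in(0,1)$, depending only on $\kappa$, such that $\mathbb E|u+\ell|^{-a}\le e^{a\kappa}|u|^{-a}+K$ whenever $|\alpha|\le\varepsilon_0|u|$.

Fact 1 follows from (8). For Fact 2, the set where a monic quadratic has modulus below $R$ has length at most $2\sqrt{2R}$. Its Gaussian measure is therefore bounded away from $1$.

For Fact 3, fix a small $r_0$. By (8), the moment is bounded by a constant if $|u|\ge r_0$, and by $|u|^{-a}$ if $|\beta|\ge K_1|u|$. In the remaining case,
$$F:=(u+\ell)/u=1+\theta N+e_1(N^2-1)+e_2,$$
with $|\theta|\le K_1$, $|e_1|\le\varepsilon_0$ and $|e_2|=D/|u|=O(r_0)$. These polynomials have norms bounded above and away from zero. So $\big|\log|F|\big|$ has a uniformly bounded exponential moment. Hence $-\mathbb E\log|F|$ is continuous in $(\theta,e_1,e_2)$, and it is at most $\mathcal C$ when $e_1=e_2=0$. Take $\varepsilon_0$ and $r_0$ small, and then take $a$ small and expand as in (7).

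*A potential.* Choose $r_1\in(0,1]$ with $r_1^{-a}(e^{a\kappa}-1)\ge K$. Put $[u]=\min(|u|,r_1)$ and $\Phi(u)=|u|^{-a}+r_1^{-a}$. Then
$$[u]^{-a}\le\Phi(u)\le2[u]^{-a},\qquad\mathbb E\,\Phi(u+\ell)\le e^{a\kappa}\Phi(u)\ \text{ if }|\alpha|\le\varepsilon_0|u|.\tag{9}$$
Set $\omega=4^{-1/a}$ and $R=1/(\omega\varepsilon_0)$.

Suppose that some $|\alpha_t|$ exceeds $r_1/R$, and take the last such $t$. Fact 1 gives $P(|U_t|\le\gamma_0)\le\rho/4$ for some $\gamma_0(\kappa,\rho)\in(0,r_1]$, and we restart the clock at $t$. In either case we may now assume that
$$R|\alpha_t|\le r_1\ \text{ for }1\le t\le T,\qquad P(|U_0|\le\gamma\gamma_0)\le\rho/4.$$

*Free times.* Put $G_t=e^{\kappa t}[U_t]$ and $b_t=\max_{t'>t}e^{\kappa t'}|\alpha_{t'}|$, with $b_T=0$. The sequence $b_t$ is deterministic and nonincreasing. Call $t$ *free* if $G_t\ge Rb_t$. Let $\sigma$ be a stopping time with $G_\sigma>0$.

Suppose that $\sigma$ is free. As long as $G_t\ge\omega G_\sigma$, we have $|\alpha_{t+1}|\le e^{-\kappa t}G_\sigma/R\le\varepsilon_0|U_t|$. By (9), the process $e^{-a\kappa t}\Phi(U_t)$, stopped when $G_t$ first falls below $\omega G_\sigma$, is a supermartingale. It starts at no more than $2G_\sigma^{-a}$ and exceeds $4G_\sigma^{-a}$ at such a fall. With conditional probability at least $1/2$, no fall occurs.

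Suppose that $\sigma$ is not free, and let $\sigma'>\sigma$ be the first time attaining the maximum $b_\sigma$. By Fact 2 and $R|\alpha_{\sigma'}|\le r_1$, we have $G_{\sigma'}\ge Rb_\sigma$ with conditional probability at least $p_R$. In that event $\sigma'$ is free.

*Rounds.* Divide time into successive rounds, the first starting at $0$. A round starting at a non-free time $\sigma$ waits until $\sigma'$, and it ends there if $\sigma'$ is not free. A round that starts at a free time, or finds $\sigma'$ free, continues until $G$ falls below $\omega$ times its value at that free time. If no fall occurs by time $T$, the round is *final*. Each round is final with conditional probability at least $p_R/2$. Choose $J=J(\kappa,\rho)$ with $(1-p_R/2)^J\le\rho/8$.

Let $\zeta=(\rho/(16Cd))^2$. By Fact 1, with probability at least $1-\rho/8$,
$$[U_t]\ge\zeta\max([U_{t-1}],|\alpha_t|)\quad\text{for all }t\le T.$$
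On this event, a wait gives $G_{\sigma'}\ge\zeta b_\sigma\ge\zeta G_\sigma/R$. A fall leaves $G$ at least $\zeta\omega$ times its value at the free time. So each round multiplies $G$ by at least $\zeta^2\omega/R$.

With probability at least $1-\rho/2$, therefore, $G_T\ge(\zeta^2\omega/R)^J\gamma\gamma_0$, and so
$$|U_T|>c_3(\kappa,\rho)\,d^{-4J}\gamma e^{-\kappa d}.$$
This holds for every $c$, so Lemma 1(a) applies. Running the argument with $(\kappa+\mathcal C)/2$ in place of $\kappa$ absorbs the factor $d^{-4J}$.

**Part (c).** Take Example 1 with $\rho_*>\rho$, and let $P$ add $d-2$ independent standard Gaussians. Conditioning on the added variables shows that $P$ inherits the margin of $P_0$, which does not depend on $d$. For every $\kappa'<\mathcal C$, Appendix B.2 gives a rival with the reversed edge and a region with $P(B)\ge\rho$ and $\mathrm{TV}(P_B,Q_B)=O(e^{-\kappa'd})$. Take $\kappa'>\kappa$. ∎

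### B.4 Proof of Proposition 3

**The identity (5).** In model (4), $W_t-W_{t-1}=\delta_t(Y_t-m_t)$. For $t=1$ this gives $W_1=\eta Y_1$, which is (5). For $t\ge2$, we have $\delta_{t-1}=\delta_te^{-V_{t-1}/M}$, and hence
$$\delta_{t-1}(M+V_{t-1})=\delta_t\big(M+M\psi(V_{t-1}/M)\big).$$
Adding the increment $\delta_t\big(V_t-M\psi(V_{t-1}/M)\big)$ completes the induction.

**The region.** For a large constant $L=L(\varepsilon)$, let
$$B=\Big\{|x_1|,|x_2|\le L;\quad|y_t-y_{t-1}|\le\frac M2\ \text{ and }\ y_t\le LM-\frac t{64M}\ \text{ for }1\le t\le T\Big\}.$$
We show that $P(B)\ge1-\varepsilon/2$.

Let $I_t=\mathbf 1\{|V_t|\ge1/2\}$. Given the past, $V_t$ is normal with variance one, so the conditional mean $\bar I_t$ of $I_t$ is at least $1/2$. Consider the $P$-martingale
$$S_t=\sum_{i\le t}\Big(N_i-\frac{I_i-\bar I_i}{16M}\Big).$$
By Cauchy–Schwarz and Hoeffding's lemma, $\exp(\theta S_t-2\theta^2t)$ is a supermartingale. Taking $\theta=1/(128M)$ shows that, except with probability $e^{-(L-1)/128}$,
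$$S_t\le(L-1)M+\frac t{64M}\quad\text{for all }t.\tag{10}$$
Also $P(\max_t|N_t|>M/8)\le2Te^{-M^2/128}\le2/d$. Take $L$ large and then $d$ large. With probability at least $1-\varepsilon/2$, we then have (10), $|X_1|,|X_2|\le L$ and $\max_t|N_t|\le M/8$.

On this event we verify the constraints of $B$ by induction on $t$. For large $d$ we have $|w(X)|\le M/4$ and $\eta e^L\le M/4$. Since $\psi'(u)=-ue^{-u}$,
$$-u^2\le\psi(u)\le-u^2/4\qquad(|u|\le1/2).$$
Suppose that the constraints hold before time $t$. Then $|V_t|\le M/4+M/8+M/8=M/2$. Summing the increments and using $V_i^2\ge I_i/4$ gives
$$Y_t\le\frac M4+\sum_{i\le t}N_i-\sum_{i<t}\frac{V_i^2}{4M}\le\frac M4+1+S_t-\frac t{32M}\le LM-\frac t{64M}.$$
So the event is contained in $B$.

**Part (c).** On $B$, identity (5) gives
$$|W_T+\lambda|\le r:=\frac{3\lambda}2\exp\Big(L-\frac{T-1}{64M^2}\Big).$$
Hence $Q(B)\ge e^{-\lambda-r}P(B)\ge1-\varepsilon$ for large $d$. Lemma 1(b) and (1) give
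$$n(P_B,Q_B)\ge\frac1{36r^2}\ge\exp(cd/\log d).$$

**Part (a).** In (4), multiply $w$, $\psi$ and the function $u\mapsto e^u$ in $\delta_t$ by fixed smooth cutoffs. The cutoffs equal one on $[-L,L]^2$, $[-1/2,1/2]$ and $(-\infty,L]$ respectively, and they vanish at distance at least one from these sets. Both densities are unchanged on $B$, so (c) is unaffected. All derivatives of order $j\ge1$ are now bounded independently of $d$. The graph and the nonlinearity in each parent can be read from (4).

**Part (b).** As $\eta\to0$, the function $(q_0-p_0)/\eta$ converges pointwise to $x_1\sin x_2-x_2\sin x_1$ times the standard Gaussian density. Fatou's lemma gives $\liminf\mathrm{TV}(P_0,Q_0)/\eta>0$. By (1), $n(P_0,Q_0)=O(\eta^{-2})=O(\log d)$. ∎

## Appendix C: Related Works

**Causal Discovery and Inference under Selection Bias.** The closest work is [1], which establishes score preservation and builds sink tests on it. Zhang et al. [9] study identifiability under outcome-dependent selection, and [10] uses truncated statistics to identify treatment effects. These works address identifiability, whereas we address the sample size. The removal of common sinks and the choice of a last child in Appendix B.3 follow the identifiability argument of Peters et al. [8].

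**Truncated Statistics.** The link between truncation and anti-concentration of the log-likelihood ratio is used in [3, 4], where that ratio is a polynomial. Known hardness results include statistical query bounds for unknown regions [11], bounds for poorly connected subsets of the Boolean cube [12], and non-identifiability under moment assumptions alone [13]. Our lower bounds are information-theoretic and hold for identifiable models on a known convex region of nearly full mass.

**Controlled Martingales.** The quantity (3) and the proportional strategy are due to Ranade and Sahai [5], who also prove a strong converse for the linear recursion $X_{t+1}=X_t+B_tU_t$. Gurel-Gurevich, Peres and Zeitouni [14] obtain polynomial localization for martingales whose conditional variances are bounded below. Our rounds resemble their argument with successive barriers. The new elements here are the connection to selection bias, the treatment of the exact likelihood recursion with its threshold $\rho_*$, the sharp converse for unequal variances, and the sparse realizations.
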